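# Generic Uniqueness of Single-Quench Hamiltonian Tomography without Elimination Theory

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Zou and Hsieh showed that if the moments conserved in a quantum quench determine one Hamiltonian of a linear family, then they determine almost every Hamiltonian of the family. We give a short, self-contained proof that uses compactness and the extension of field embeddings in place of algebraic geometry. Solutions in the one example must be counted with multiplicity, since otherwise the statement fails for two qubits. The same method shows that, in large systems, a generic pair of initial and final states determines a generic local Hamiltonian whenever one member of the family conserves no other.

---

How much does one quench reveal about the Hamiltonian that drives it? Li, Zou and Hsieh [1] observed that conservation of the moments of the energy gives polynomial equations for the couplings. Their main theorem says that unique solvability in one example implies unique solvability almost everywhere. Their proof, the only one we know, passes to the space of all polynomial systems, removes the known solution by saturating an ideal, and applies the main theorem of elimination theory.

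In this Letter, we replace that argument by two elementary steps. Compactness spreads uniqueness from the example to an open set. Then, since almost all quenches produce data obeying the same algebraic relations over $\mathbb Q$, a second solution for one of them could be copied to all the others, including those in the open set. No ideal quotient, resultant or Nullstellensatz is needed.

The passage from one example to generic Hamiltonians by analyticity appears in the work of Qi and Ranard on eigenstates [2]. Chen, Cotler and Huang certify generic identifiability in a related problem from one example with full-rank Jacobians [3]. Copying solutions along a field embedding is the classical method of generic points [4], and Jackson and Owen use it in a closely related way to count realizations of rigid graphs [5, Lemma 4.4]. Borovik and Breiding give a short proof, by Gröbner bases and saturation, that a square system has a generically constant number of regular zeros [6]. There an example bounds the generic count from below, whereas an upper bound is needed here.

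*Tomography from one example.*—Let $\mathcal O_1,\dots,\mathcal O_n$ be linearly independent Hermitian operators on a Hilbert space of dimension $D$. For $x\in\mathbb C^n$ and true couplings $c\in\mathbb R^n$, write

$$H_x=\sum_{\alpha=1}^n x_\alpha\mathcal O_\alpha,\qquad |\psi(t)\rangle=e^{-iH_ct}|\psi(0)\rangle. \tag{1}$$

The protocol of Ref. [1] solves

$$F^{(m)}(c;x)\equiv\langle\psi(0)|H_x^m|\psi(0)\rangle-\langle\psi(t)|H_x^m|\psi(t)\rangle=0,\qquad m=1,\dots,n, \tag{2}$$

for $x$. Each $F^{(m)}$ is a homogeneous polynomial of degree $m$ in $x$, and $x=c$ is always a solution. The coefficients, denoted collectively by $M(c)$, are everywhere convergent power series in $c$.

We say that reconstruction *succeeds* at $c\neq0$ if every complex solution is a multiple of $c$. The solution has *multiplicity one* if the Jacobian $J_{m\alpha}=\partial F^{(m)}/\partial x_\alpha$ at $x=c$ annihilates only the multiples of $c$. Theorem 1 of the Supplemental Material states that one success with multiplicity one implies success almost everywhere. Its entire proof is in Sec. I A.

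*Role of multiplicity.*—The statement in Ref. [1] does not say how solutions are counted. If multiplicity is ignored, it is false: Sec. I C gives two qubits for which reconstruction succeeds at one $c$ and fails at almost all $c$. The reason is that the saturation used in Ref. [1] describes the *closure* of the set of extra solutions, and this closure includes double roots.

The argument of Ref. [1] is valid from the assumption that one of its polynomials "poly$_2$" is nonzero at the example. That condition persists in a neighborhood and implies success there. Theorem 1 also applies whenever reconstruction succeeds on a set of positive measure, so it covers every such case.

*Uniqueness in large systems.*—Ref. [1] leaves open the existence of an example at arbitrary system size. For many spatially varying models no example of multiplicity one exists, because two anticommuting Pauli terms always produce a spurious solution of Eq. (2). The pair of states can nevertheless determine the Hamiltonian. Theorem 3 proves this for large systems of qubits under a linear condition: some member of the family commutes with no other member except its own multiples. Cedillo Vayson de Pradenne, Cotler and Huang establish this condition for many lattice families, and use it to learn a Hamiltonian efficiently from many input states [7]. Theorem 3 uses one input state and makes no claim of efficiency.

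*Summary.*—Generic uniqueness in single-quench tomography follows from an openness argument and a zero-one law. The same law, combined with a dimension count, gives uniqueness from one pair of states in large systems without solving any polynomial equations.

---

# Supplemental Material

## I. Reconstruction from the moments

### A. Generic uniqueness

**Theorem 1.** *Fix $\{\mathcal O_\alpha\}$, $t$ and $|\psi(0)\rangle$. Suppose that for one $c^0\neq0$, Eq. (2) has exactly one complex solution, up to a factor and counted with multiplicity. Then reconstruction succeeds for almost every $c\in\mathbb R^n$. The same conclusion holds if one assumes only that reconstruction succeeds on a set of positive measure.*

*Proof.* We first show that the first hypothesis implies the second. Write $F=(F^{(1)},\dots,F^{(n)})$. For $a,s\in\mathbb C$ and $u\in\mathbb C^n$, the polynomial $F(c;ac+su)$ vanishes at $s=0$. Hence

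$$F(c;ac+su)=s\,G(c;a,s,u), \tag{S1}$$

with $G$ continuous in all its arguments. Consider the compact set

$$K=\{(a,s,u):\ |a|^2+|s|^2=1,\ \ u\perp c^0,\ \ \|u\|=1\}.$$

At $c=c^0$, the function $G$ has no zero on $K$. For $s\neq0$, this is because $ac^0+su$ is not a multiple of $c^0$. For $s=0$, it is because $G^{(m)}=a^{m-1}(Ju)_m$, with $|a|=1$ and $Ju\neq0$.

By compactness, $G$ has no zero on $K$ for all $c$ near $c^0$. Such a $c$ is not orthogonal to $c^0$, so every vector that is not a multiple of $c$ can be rescaled to $ac+su$, with $(a,s,u)\in K$ and $s\neq0$. By Eq. (S1), it is not a solution. Thus reconstruction succeeds on a neighborhood of $c^0$.

It remains to pass from positive measure to full measure. Call $c$ *generic* if every polynomial $P$ with rational coefficients that satisfies $P(M(c))=0$ satisfies $P(M(c'))=0$ for all $c'$.

**Lemma 2.** *Consider any finite system of polynomial equations in $x\in\mathbb C^n$ whose coefficients $M(c)$ are everywhere convergent power series in $c\in\mathbb R^d$. Then almost every $c$ is generic. If the system has two linearly independent solutions at one generic point, it has two at every generic point.*

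*Proof of Lemma.* An everywhere convergent power series that is not identically zero is nonzero almost everywhere. To see this, expand it in its last variable. By induction on $d$, some coefficient is nonzero for almost all values of the other variables. For those values the zeros in the last variable are isolated, and Fubini's theorem applies. Since there are only countably many $P$, almost every $c$ is generic.

Let $c$ and $c'$ be generic, and let $x,y$ be independent solutions at $c$. The same rational polynomials vanish at $M(c)$ and at $M(c')$. So $P(M(c))\mapsto P(M(c'))$ is a well-defined injective ring homomorphism, and it extends to a field embedding

$$\sigma:\mathbb Q(M(c))\to\mathbb C,\qquad \sigma(M(c))=M(c').$$

Extend $\sigma$ to the $2n$ coordinates of $x$ and $y$, adjoining one coordinate $z$ at a time to the current domain $k$:

- If $z$ is algebraic over $k$, with minimal polynomial $f$, send it to any complex root of $\sigma(f)$.
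- Otherwise, send it to any complex number transcendental over $\sigma(k)$. One exists because $\sigma(k)$ is countable.

Applying $\sigma$ to the equations shows that $\sigma(x)$ and $\sigma(y)$ are solutions at $c'$. They are independent, because some $x_\alpha y_\beta-x_\beta y_\alpha$ is nonzero and $\sigma$ is injective. $\square$

We now finish the proof of the theorem. A set of positive measure contains a generic point, so reconstruction succeeds at one generic point. By Lemma 2, no generic $c$ has two independent solutions. Since $c$ itself is a solution, reconstruction succeeds at every generic $c\neq0$. $\square$

### B. Varying the state and the time

The proof is unchanged if $M$ is an everywhere convergent power series in further real parameters. These may include $t$ and the real and imaginary parts of $|\psi(0)\rangle$, whose normalization does not affect Eq. (2). One may also use the factors of a product state, or the entries of $A$ in a mixed state $AA^\dagger$. In each case, one example gives success for almost all values of the parameters jointly.

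Replacing $F$ by $F/t$ allows the example to lie at $t=0$, where the equations become the linearized ones of Ref. [1]. Since Eq. (2) depends on $c$ and $t$ only through $ct$, the conclusion then holds for *every* $t\neq0$.

The analytical three-coupling check in Ref. [1] supplies such an example. Its first two equations are reported to have exactly two solutions, one of which satisfies the third. A line that meets a conic in exactly two points meets it transversally, so the surviving solution has multiplicity one.

### C. A double root is not enough

Take two qubits, so that $D-1=n=3$, with

$$H_x=x\cdot\vec\sigma_1-x\cdot\vec\sigma_2,\qquad |\psi(0)\rangle=|00\rangle,\qquad t=\pi/4,$$

where $\vec\sigma_j=(X_j,Y_j,Z_j)$ and the dot product is bilinear. Then

$$H_x^2=2\,x\cdot x-2(x\cdot\vec\sigma_1)(x\cdot\vec\sigma_2),\qquad H_x^3=4(x\cdot x)H_x,$$

so the third equation follows from the first. The final state is a product state. Its Bloch vectors $r_1,r_2$ are obtained by rotating $(0,0,1)$ about $c$ through the angles $\pm2\|c\|t$. The first two equations read $r_1\cdot x=r_2\cdot x$ and $(r_1\cdot x)(r_2\cdot x)=x_3^2$. Equivalently,

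$$r_1\cdot x=r_2\cdot x=\pm x_3. \tag{S2}$$

At $c^0=(1,0,0)$ we have $r_2=-r_1=(0,1,0)$. Either sign forces $x_2=x_3=0$, so reconstruction succeeds.

Now let $c_3\neq0$. The minus sign gives two homogeneous linear equations in three unknowns, which have a nonzero solution. This solution is not a multiple of $c$, because $r_1\cdot c=c_3\neq-c_3$. Reconstruction therefore fails for almost every $c$, and multiplicity cannot be ignored in Theorem 1.

## II. Reconstruction from the pair of states

### A. Spurious solutions of the moment equations

Suppose that two of the $\mathcal O_\alpha$ are anticommuting Pauli strings. For $x$ supported on these two terms, $H_x^2$ is a scalar. The even equations in Eq. (2) then hold automatically, and the odd ones are multiples of the first. The first is one linear equation in two unknowns, so it has a nonzero solution. For $n\geq3$, reconstruction from Eq. (2) therefore fails for almost every $c$.

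This applies to the Ising chain of Sec. II C. The uniqueness reported for that chain at $L=4$ in Ref. [1] can hold only after such solutions are discarded.

### B. A linear criterion for uniqueness

**Theorem 3.** *Consider $L$ qubits, so that $D=2^L$. Suppose that:*

1. *some real $c^0\neq0$ has the property that $[H_{c^0},H_x]=0$, for real $x$, only when $x$ is a multiple of $c^0$;*
2. *all commutators $[\mathcal O_\alpha,\mathcal O_\beta]$ lie in the span of a set of $N\geq1$ Pauli strings, and $D>(n+1)N$.*

*Fix any $t\neq0$. Then for almost every $c$, almost every $|\psi(0)\rangle$ has the following property: every real $x$ for which $e^{-iH_x}|\psi(0)\rangle$ equals $|\psi(t)\rangle$ up to a phase is a multiple of $c$.*

Here the evolution time of the competing Hamiltonian is absorbed into $x$. For interactions involving a bounded number of qubits, $n$ and $N$ grow polynomially with $L$, so condition 2 holds for all large $L$.

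*Proof.* Rescale $c$ so that $t=1$, and put $U_c=e^{-iH_c}$.

We start from a standard uncertainty bound (see Ref. [8] for bounds of this type). A combination $A=\sum_{j=1}^Na_jP_j$ of distinct Pauli strings satisfies

$$D\sum_j|a_j|^2=\operatorname{Tr}A^\dagger A\leq\operatorname{rank}(A)\,\|A\|^2\leq\operatorname{rank}(A)\,N\sum_j|a_j|^2 .$$

So $A\neq0$ implies $\operatorname{rank}A\geq D/N>n+1$. For a complex unit vector $u\perp c^0$, the commutator $[H_{c^0},H_u]$ is nonzero. Otherwise, taking adjoints, condition 1 would make both the real and imaginary parts of $u$ multiples of $c^0$. This commutator therefore has rank at least $n+2$.

Next, following the short-time idea of Ref. [1], note that $i[U_{\epsilon b},H_u]/\epsilon$ extends continuously to $\epsilon=0$ with value $[H_b,H_u]$. Having rank at least $n+2$ is an open condition, and the unit vectors $u\perp c^0$ form a compact set. So the rank bound persists, for all such $u$ at once, when $\epsilon>0$ is small and $b$ is near $c^0$. Since $[U_c,H_{ac+su}]=s[U_c,H_u]$, we obtain

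$$\operatorname{rank}[U_c,H_x]\geq n+2\quad\text{for every $x$ that is not a multiple of $c$}, \tag{S3}$$

on a nonempty open set of couplings $c=\epsilon b$. Apply Lemma 2 to the equations stating that all $(n+2)\times(n+2)$ minors of $[U_c,H_x]$ vanish. They are always solved by $x=c$, so Eq. (S3) holds for almost every $c$. Fix such a $c$.

Suppose that a state $\psi$ violates the conclusion. Then $W\psi=0$, where $W=e^{-iH_x}-e^{i\theta}U_c$ for some real $\theta$ and some real $x$ that is not a multiple of $c$. Since $[W,H_x]=-e^{i\theta}[U_c,H_x]$ has rank at most $2\operatorname{rank}W$, Eq. (S3) gives

$$\operatorname{rank}W\geq r\equiv\lceil(n+2)/2\rceil .$$

Thus some $r\times r$ minor of $W$ is nonzero. On the open set of $(x,\theta)$ where that minor is nonzero, the corresponding rows of $W\psi=0$ express $r$ amplitudes of $\psi$ as smooth functions of $(x,\theta)$ and the other $D-r$ amplitudes. All violating states therefore lie in finitely many smooth images of open sets of real dimension

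$$(n+1)+2(D-r)<2D.$$

They form a null set in $\mathbb C^D$. This set is invariant under rescaling, so it is also null on the unit sphere. $\square$

### C. The Ising chain with varying couplings

List the $n=2L-1$ terms of the transverse-field Ising chain in the order $X_1,\ Z_1Z_2,\ X_2,\ \dots,\ X_L$. Consecutive terms anticommute and all other pairs commute. For $c^0=(1,\dots,1)$, as in Ref. [7],

$$[H_{c^0},H_x]=2\sum_{\alpha=1}^{n-1}(x_{\alpha+1}-x_\alpha)\,\mathcal O_\alpha\mathcal O_{\alpha+1}.$$

Up to phases, the products $\mathcal O_\alpha\mathcal O_{\alpha+1}$ are $N=2L-2$ distinct Pauli strings, so condition 1 holds. Condition 2 reads $2^L>4L(L-1)$, which is true for all $L\geq8$. For every such chain and every $t\neq0$, one generic pair of initial and final states determines generic couplings up to a factor.
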